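# Blind Network Revenue Management under a Known Calendar: Sharp Rates for Price Testing

Claude

*Autonomous unpublished manuscript*

**Abstract**

A seller with fixed inventories prices $d$ products in a market of size $n$ without knowing the demand function. She does know a *calendar*: a discount factor and a booking curve for each product, each constant to within a factor $e^{\alpha}$. We give a policy that tests prices and then commits. Up to logarithmic factors, its relative revenue loss is at most $\sqrt{k/n}+(\alpha k/n)^{1/3}$ for a menu of $k$ prices, and $n^{-s/(2s+d)}+(\alpha/n)^{s/(3s+d)}$ for $s$-smooth demand. No concavity is assumed.

For $d\ge2$ and $k\ge 4$ we prove lower bounds, on a suitable network, that match up to logarithmic factors and an additive $O(n^{-1/2}\log n)$. They cover discounting at rate $\alpha$, and every fixed continuous calendar that is not a time change of the stationary one. For such calendars the exponents $1/3$ and $s/(3s+d)$ of Besbes and Zeevi are therefore minimax.

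The obstruction is also typical. Take exponential discounting, a finite menu, a consumption matrix of full row rank and generic data. The best loss exponent is then $1/3$ at almost every demand function for which three or more constraints bind, counting time. It is at least $1/2$ at almost every other.

**Keywords:** revenue management, network, price testing, discounting, seasonality, minimax, bandits with knapsacks.

## 1 Introduction

### 1.1 Background and overview of the main contributions

**Background and motivation.** Besbes and Zeevi (2012) asked how a seller should price a network of products when the demand function is unknown. Their policies imitate retail practice: test prices for a short time, then commit. The relative loss is of order $n^{-1/3}$ for a finite menu and $n^{-s/(3s+d)}$ for $s$-smooth demand, up to logarithms. They wanted to know how many prices should be tested and for how long. They closed by asking how to treat demand that also varies over time.

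Later work showed that policies which never stop learning lose only about $n^{-1/2}$ on a finite menu. This suggests that a separate testing phase is wasteful. Those results, however, use stationarity in an essential way: a price that is worth posting later is also worth posting now.

That property is fragile. Business travelers book later than tourists, and a positive interest rate is enough to make optimal prices move. The seller must then decide how much stock to save for prices that it is not yet profitable to post. This paper determines what that decision costs.

**Overview of the main contributions and qualitative insights.** We keep the demand function fixed and unknown, and add a known calendar of amplitude $\alpha$. The calendar introduces no new unknown parameter. It nevertheless changes the exponent of the loss.

*Worst-case rates.* Theorems 1, 2 and 4 give the following orders, up to logarithmic factors.

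| Price set | Loss | Testing time |
|---|---|---|
| $k$ prices | $\sqrt{k/n}+(\alpha k/n)^{1/3}$ | $\min\{1,(k/\alpha^2n)^{1/3}\}$ |
| box, $s$-smooth demand | $n^{-s/(2s+d)}+(\alpha/n)^{s/(3s+d)}$ | $\min\{1,\text{loss}/\alpha\}$ |

The upper bounds hold for every network and calendar. The lower bounds hold on a suitable network with $d\ge2$ and $k\ge4$, up to an additive $O(n^{-1/2}\log n)$. They require the calendar to vary by order $\alpha$ in the sense of Definition 1, as discounting at rate $\alpha$ does. Thus the stationary rate fails once the discount rate appreciably exceeds that rate.

*A dichotomy for calendars.* A fixed continuous calendar either reduces to the stationary model by a change of clock, or has worst-case exponents exactly $1/3$ and $s/(3s+d)$ (Corollary 1, for $d\ge2$ and $k\ge4$).

*Typical instances.* Theorem 3 treats exponential discounting with a finite menu and a consumption matrix of full row rank. For generic data, a count decides the exponent. If three or more constraints bind, time included, then every policy loses order $n^{-1/3}$ along a subsequence, at almost every such demand function. If at most two bind, a loss of $O(n^{-1/2}\log^4n)$ is attainable.

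Our smooth class does not impose the invertibility and concavity that Besbes and Zeevi assume for a continuum of prices. Our upper bound does not need those assumptions, and our lower bound is not claimed under them.

### 1.2 Related literature

Gallego and van Ryzin (1994, 1997) treat discounting and time-dependent demand under full information. In the blind stationary problem, square-root regret for finite menus is due to Badanidiyuru et al. (2018). Li et al. (2021) obtain logarithmic regret on nondegenerate instances. Miao and Wang (2024) obtain square-root regret for a continuum of prices under strong concavity.

Unknown time variation can force linear regret (Immorlica et al. 2022, Liu et al. 2022). Lyu and Cheung (2023) study an unknown market volume that multiplies all outcomes, and bound regret by the quality of a forecast. A known multiplier of that kind falls on the easy side of our dichotomy.

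The closest lower bounds of order $n^{2/3}$ arise for other reasons. Besbes and Zeevi (2012) and Simchi-Levi et al. (2019) limit the number of price changes. Agrawal et al. (2021) study Bass diffusion, where sales alter future demand, under mild restrictions on the policy. Our policies are unrestricted, and sales affect only inventory.

We borrow several ideas. The testing rule adapts the balanced exploration of Badanidiyuru et al. (2018). Regression on local polynomial features follows Wang et al. (2021). The worst-case construction joins the "spend or save" dilemma of Immorlica et al. (2022) to the costly-information tradeoff of partial monitoring (Cesa-Bianchi et al. 2006). The passage from two instances to almost every instance follows Le Cam's (1953) treatment of superefficiency.

**The remainder of the paper.** Section 2 formulates the problem. Section 3 treats finite menus and Section 4 a continuum of prices. Proofs are in Appendices A–C.

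## 2 Problem Formulation

**The model.** There are $d$ products and $\ell$ resources. The consumption matrix $A$ has nonnegative integer entries and no zero column. The season is $[0,1]$ and the inventory is $nx$, with $x>0$. The seller posts a price from a set $\mathcal P\subset(0,\bar p]^d$, or a shut-off price $p_\infty$ at which demand is zero.

Under the price $p(t)$, requests for product $j$ form a counting process $N^j$ with intensity
$$n\,b_j(t)\,\lambda_j(p(t)).$$
Revenue at time $t$ has weight $w(t)$. The measurable functions $w,b_1,\dots,b_d$ form the *calendar*. It has *amplitude* $\alpha$ if they all take values in $[e^{-\alpha},1]$. We fix an arbitrary bound $\bar\alpha$ and assume $\alpha\le\bar\alpha$. The case $\alpha=0$ is the model of Besbes and Zeevi.

**Information structure and the dynamic optimization problem.** The seller knows the calendar, but knows only that $\lambda$ belongs to
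$$\mathcal L=\Big\{\lambda:\mathcal P\to[0,M]^d:\ \sup_p p\cdot\lambda(p)\ge m_0\Big\},\qquad m_0>0 .$$
A policy is a price process that is predictable with respect to past sales and an independent randomization. It must satisfy $AN(1)\le nx$ almost surely. It is *blind* if it does not depend on $\lambda$. Its revenue is
$$J_n^\pi(\lambda)=\mathbb E\int_0^1w(t)\,p(t)\cdot dN(t).$$

**The full information benchmark and main objective.** Let $J_n^*(\lambda)$ be the supremum of revenue over all policies. We study the relative loss
$$\mathcal R_n^\pi(\lambda)=1-J_n^\pi(\lambda)/J_n^*(\lambda).$$

A *plan* $u$ assigns, measurably, a distribution $u_t$ on $\mathcal P\cup\{p_\infty\}$ to each time. With $B(t)=\operatorname{diag}(b_j(t))$, put
$$\mathrm{Rev}_\lambda(u)=\iint w(t)\,p\cdot B(t)\lambda(p)\,u_t(dp)\,dt,\qquad \mathrm{Con}_\lambda(u)=\iint AB(t)\lambda(p)\,u_t(dp)\,dt .$$
The fluid value is $V(\lambda)=\sup\{\mathrm{Rev}_\lambda(u):\mathrm{Con}_\lambda(u)\le x\}$.

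We write $\sigma_n=n^{-1/2}\log n$, and all bounds are for $n$ larger than a constant. Unless stated otherwise, constants $c,C>0$ depend only on $A,\bar p,M,m_0,\bar\alpha$ and positive lower and upper bounds on $x$. They do not depend on $n$, $k$, $\lambda$ or the calendar.

## 3 Main Results

In this section $\mathcal P=\{p_1,\dots,p_k\}$.

### 3.1 The proposed pricing policy

Divide the season into rounds of length $1/n$. Before round $m$ the seller has confidence bounds $\lambda_m^-\le\lambda_m^+$, specified in Lemma 2. Both vanish at $p_\infty$. For a distribution $q$ on $\mathcal P\cup\{p_\infty\}$, write
$$r_m^\pm(q)=\sum_pq(p)\,p\cdot\lambda_m^\pm(p),\qquad a_m^\pm(q)=\sum_pq(p)A\lambda_m^\pm(p),$$
$$\Delta_m(q)=\sum_pq(p)\,\|\lambda_m^+(p)-\lambda_m^-(p)\|_\infty .$$

To *execute* a plan $u$, order the prices, draw a fresh uniform variable $\xi$ in each round, and post the $\xi$-quantile of $u_t$ at time $t$. All our policies switch to $p_\infty$ for good if some resource falls below $\max_{ij}A_{ij}$ units. We call this a stock-out.

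**Algorithm 1: $\pi(\tau)$**

**Step 1. Initialization.** Take $\tau\le1/2$ such that $N=n\tau$ is a positive integer.

**Step 2. Learning/experimentation.** For $m=1,\dots,N$:

(a) Compute $v_m=\max\{r_m^-(q):a_m^+(q)\le x\}$.

(b) Let $q_m$ maximize $\Delta_m(q)$ over
$$\mathcal Q_m=\{q:\ a_m^-(q)\le e^\alpha x,\ \ r_m^+(q)\ge e^{-2\alpha}v_m\}.$$

(c) Draw a price from $q_m$ and post it for one round.

**Step 3. Optimization/exploitation.** Let $nx'$ be the remaining inventory. Among plans on $(\tau,1]$, maximize $\mathrm{Rev}_{\lambda_N^-}(u)$ subject to $\mathrm{Con}_{\lambda_N^+}(u)\le x'-\sigma_n\mathbf 1$. Execute the solution, or shut off if there is none.

**Intuition.** The time average of the optimal plan is within $O(\alpha)$ of optimal for the stationary problem. Step 2 tests only mixtures that might have this property, and among them it picks the least well known. Testing therefore costs $O(\alpha)$ per unit time, apart from estimation error. It still covers the prices that will be needed later.

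### 3.2 Theoretical analysis

**Theorem 1.** *Let $k\le n$ and $N=\lfloor n\min\{1/2,(k/\alpha^2n)^{1/3}\}\rfloor$. For every calendar of amplitude $\alpha$, Algorithm 1 satisfies*
$$\sup_{\lambda\in\mathcal L}\mathcal R_n^\pi(\lambda)\le C\log^2n\,\Big[\sqrt{k/n}+(\alpha k/n)^{1/3}\Big].$$

**Proof sketch.** Testing loses about $\alpha\tau$, and commitment loses about $\sqrt{k/(n\tau)}$. Whatever the optimal plan would have done during the test can be spread over the rest of the season, at a further cost $O(\alpha\tau)$. The stated $\tau$ balances these terms. ∎

### 3.3 Fundamental limits on achievable performance

#### 3.3.1 A lower bound in the worst case

**Definition 1 (Contrast).** Fix $t_0\in(0,1/2]$. A function $f$ has *contrast* $\beta\ge0$ if, for some level $\rho$, we have $f\le\rho-\beta$ on $[0,t_0]$ and $f\ge\rho$ on a set of measure at least $t_0$. A calendar has contrast $\beta$ if some ratio $b_j/b_i$ does, or if all $b_j\equiv1$ and $w$ or $-w$ does.

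Every calendar has contrast $0$, by taking $i=j$. Discounting at rate $\alpha$ has contrast at least $c\alpha$ with $t_0=1/3$. So do the booking curves $b_1=e^{-\alpha t}$, $b_2=1$.

**Theorem 2.** *Let $d\ge2$ and $4\le k\le n$, and let the calendar have contrast $\beta$. Take $A=I$. There are a menu of $k$ prices, inventories $x$ and class parameters $M,m_0$ such that every blind policy satisfies*
$$\sup_{\lambda\in\mathcal L}\mathcal R_n^\pi(\lambda)\ge c\Big[\sqrt{k/n}+(\beta k/n)^{1/3}\Big]-C\sigma_n .$$
*The constants, the parameters $\bar p,M,m_0$ and the bounds on $x$ depend only on $d,\bar\alpha,t_0$.*

**Proof sketch.** Early in the season, a scarce resource can be spent for a small bonus $\eta$. One of many late-season prices may hide a larger bonus. To find out in time, the seller must test those prices for a time of order $k/(n\eta^2)$, at a cost of order $\beta$ per unit time. Otherwise she risks losing order $\eta$. ∎

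**Remark (the length of the test).** Inequality (7) in the proof shows that this much testing is necessary for any policy whose revenue per unit of market size is uniformly within $c\eta$ of the fluid value. When $\beta\asymp\alpha$ and $\eta\asymp(\alpha k/n)^{1/3}\le c\beta$, this is the order of the testing time in Theorem 1.

#### 3.3.2 Almost every demand function

Let $w(t)=e^{-\alpha t}$ with $\alpha>0$, and let all $b_j\equiv1$. Regard $\lambda$ as a point of $(0,M)^{kd}$. Put $r_i=p_i\cdot\lambda(p_i)$ and $a_i=A\lambda(p_i)$, and give $p_\infty$ the index $0$. By duality,
$$V=\min_{\mu\ge0}\Big\{\mu\cdot x+\int_0^1H(t)\,dt\Big\},\qquad H(t)=\max_{0\le i\le k}\{w(t)r_i-\mu\cdot a_i\}.$$
For a minimizer $\mu$, the *gap* of action $i$ is $g_i(t)=H(t)-w(t)r_i+\mu\cdot a_i$.

If the $r_i$ are distinct, the maximizer in $H(t)$ is unique except at finitely many times. The optimal plan is then unique. It posts prices on consecutive intervals in decreasing order of $r_i$, possibly ending with $p_\infty$.

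A resource *binds* if this plan exhausts it. Time binds if the plan does not use $p_\infty$. Let $\kappa(\lambda)$ be the number of binding constraints, time included. Write $\tilde a_i=(a_i,1)$ for $i\ge1$, and $\tilde x=(x,1)$.

**Definition 2 (Nondegeneracy).** The demand function is *nondegenerate* if the $r_i$ are distinct and, for a minimizer $\mu$:

(i) every binding resource $j$ has $\mu_j>0$;

(ii) every unused action, including $p_\infty$ if unused, has a positive gap throughout $[0,1]$;

(iii) every square submatrix of $[\tilde a_1,\dots,\tilde a_k,\tilde x]$ is nonsingular.

**Theorem 3.** *Let $A$ have rank $\ell$. For Lebesgue-almost every $(\alpha,x,p_1,\dots,p_k)$, almost every $\lambda$ is nondegenerate. For any such data the following hold.*

*(a) For every sequence of blind policies, and almost every nondegenerate $\lambda$ with $\kappa(\lambda)\ge3$,*
$$\limsup_{n\to\infty}n^{1/3}\,\mathcal R_n^\pi(\lambda)>0 .$$

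*(b) One sequence of blind policies satisfies, at every nondegenerate $\lambda$,*
$$\mathcal R_n^\pi(\lambda)=\begin{cases}O(n^{-1/2}\log^4n)&\text{if }\kappa(\lambda)\le2,\\ O(n^{-1/3}\log^2n)&\text{if }\kappa(\lambda)\ge3.\end{cases}$$
*The constants may depend on the instance.*

**Intuition.** The last price of the season becomes cheap to test only near the last switch. By then only the last two prices can be traded against each other cheaply. Two durations can repair two constraints, but not three.

**An example.** Take $A=I_2$, demand $\lambda_j(p)=10-p_j$, the menu $(7,7),(8,7),(8,8)$, inventory $x=(7/3,8/3)$ and $0<\alpha\le1/2$. With $\mu=(5w(1/3),5w(2/3))$, each price is optimal for a third of the season, and $\kappa=3$. The implicit function argument in Lemma 3 shows that $\kappa=3$ for all nearby data. Part (a) therefore applies to almost every instance near this linear model.

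## 4 Extensions

Now let $\mathcal P$ be a box. For an integer $s\ge1$, let $\mathcal L_s$ consist of those $\lambda\in\mathcal L$ whose partial derivatives of order at most $s$ are continuous and bounded by $M$. Constants may now depend on $s$. Put
$$\psi_n(\alpha)=\max\big\{n^{-s/(2s+d)},\ (\alpha/n)^{s/(3s+d)}\big\}.$$

The policy divides $\mathcal P$ into $k=\lceil\psi_n(\alpha)^{-1/s}\rceil^d$ congruent cells. It runs Algorithm 1 on a price grid of mesh $1/n$, with $N$ as in Theorem 1. Its confidence bounds come from fitting a polynomial of degree less than $s$ in each cell.

**Theorem 4.** *(a) For every network and every calendar of amplitude $\alpha$, this policy satisfies*
$$\sup_{\lambda\in\mathcal L_s}\mathcal R_n^\pi(\lambda)\le C\,\psi_n(\alpha)\log^2n .$$

*(b) Let $d\ge2$ and $A=I$, and let the calendar have contrast $\beta$. There are a box, inventories and class parameters for which every blind policy satisfies*
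$$\sup_{\lambda\in\mathcal L_s}\mathcal R_n^\pi(\lambda)\ge c\,\psi_n(\beta).$$
*The constant and the bounds on these data depend only on $d,s,\bar\alpha,t_0$.*

Call a calendar *flat* if $w$ is constant and all the $b_j$ are proportional.

**Corollary 1.** *Fix a continuous calendar, and let $d\ge2$ and $4\le k\le n$. The following hold up to a factor $O(\log^2n)$, with constants that depend on the calendar.*

*(a) If the calendar is flat, then on every network the minimax loss is at most $\sqrt{k/n}$ over $\mathcal L$ for a menu, and at most $n^{-s/(2s+d)}$ over $\mathcal L_s$.*

*(b) Otherwise it is at most $(k/n)^{1/3}$ and $n^{-s/(3s+d)}$, respectively. Both orders are attained for suitable networks, price sets and class parameters.*

## 5 Concluding Remarks

The exponents that Besbes and Zeevi obtained by separating estimation from control can be improved in a stationary market. Over the classes studied here, they cannot be improved under any fixed continuous calendar that is not flat. Their tradeoff between testing time and estimation error is the correct one, once the cost of testing is weighted by the amplitude of the calendar.

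We have not determined the logarithmic factors, or the rate for a continuum of prices under concavity. The continuum policy uses a fine grid and is not computationally efficient.

## A Preliminaries and Proofs for Section 3

**Notation.** The *deficit* of a policy is $D=V(\lambda)-J_n^\pi(\lambda)/n$. A scalar added to a vector is added to each coordinate. We use three standard facts.

**Comment 1 (thinning).** Suppose a plan or distribution exceeds a capacity vector $x''\ge x/4$ by at most $\delta$ in each coordinate. Mixing it with $p_\infty$ restores feasibility and costs at most $C\delta$ in revenue.

**Comment 2 (concentration).** Sales of each product in one round are conditionally dominated by a Poisson variable of mean $M$. Apply Bernstein's martingale inequality to a given block of rounds. With probability $1-O(1/n)$, revenue and resource use differ from the sums of their conditional means by at most $n\sigma_n/2$.

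**Comment 3 (information).** Suppose one policy has intensities $f_j$ and $f_j'$ under two demand functions. The Kullback–Leibler divergence between its histories up to time $t$ is (Brémaud 1981)
$$\mathbb E\int_0^t\sum_j\Big(f_j\log\frac{f_j}{f_j'}-f_j+f_j'\Big)\le\mathbb E\int_0^t\sum_j\frac{(f_j-f_j')^2}{f_j'},$$
where terms with $f_j=f_j'$ are zero.

The following lemmas are proved in Appendix C.

**Lemma 1.** *For any policy, the laws $u_t$ of $p(t)$ form a feasible plan with $J_n^\pi=n\,\mathrm{Rev}_\lambda(u)$. For a finite menu, and for $\lambda\in\mathcal L_s$,*
$$cD-C\sigma_n\le\mathcal R_n^\pi(\lambda)\le CD .$$

**Lemma 2.** *Let a finite price set be divided into $k\le n$ cells. Let $\phi$ be a known feature map of fixed dimension with $\|\phi\|_2\le1$. Suppose that on each cell each $\lambda_j$ is within $\omega$ of a function $\theta\cdot\phi$ with $\|\theta\|_2\le C$.*

*Then there are nested intervals $[\lambda_m^-,\lambda_m^+]\subset[0,M]^d$, computed from the first $m-1$ rounds, with the following property. For any adaptive choice of $q_1,\dots,q_N$ with $N\le n$, with probability $1-O(1/n)$ all the intervals contain $\lambda$ and*
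$$\frac1N\sum_{m\le N}\Delta_m(q_m)\le\varepsilon:=C\log^2n\,\big(\sqrt{k/N}+\omega\big).$$

**Lemma 3.** *In the setting of Theorem 3, almost every $(\alpha,x,p_1,\dots,p_k,\lambda)$ is nondegenerate. Near a nondegenerate $\lambda$, all demand functions are nondegenerate, use the same actions in the same order, and have the same binding constraints. The vector $\mu$ and the switching times depend smoothly on $\lambda$ there.*

### Proof of Theorem 1

We prove, in the general setting of Lemma 2, that
$$D\le C\delta,\qquad\text{where }\delta=\alpha\tau+\varepsilon. \tag{1}$$
We may assume that $\delta$ is smaller than any given constant. Note that $\sigma_n\le\delta$.

Run the policy without the stock-out rule, and work on the events of Lemma 2 and Comment 2. We will see that the rule is not triggered on these events. Their complement contributes $O(1/n)$ to $D$.

**Step 1. The testing phase.** Write $r(q)=\sum_pq(p)\,p\cdot\lambda(p)$ and $a(q)=\sum_pq(p)A\lambda(p)$. Let $u^*$ be an optimal plan, which exists by weak compactness, and put $q^*=\int_0^1u_t^*\,dt$. Since the calendar lies in $[e^{-\alpha},1]$,
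$$r(q^*)\ge V,\qquad a(q^*)\le e^\alpha x .$$

The maximizer defining $v_m$, used as a constant plan, is feasible and earns at least $e^{-2\alpha}v_m$. Hence $V\ge e^{-2\alpha}v_m$, and so $q^*\in\mathcal Q_m$. It follows that $\Delta_m(q^*)\le\Delta_m(q_m)$. As the intervals are nested,
$$\Delta_N(q^*)\le\varepsilon. \tag{2}$$

Thinning $q^*$ gives $v_m\ge V-C(\alpha+\Delta_m(q^*))$. Because $q_m\in\mathcal Q_m$, we obtain
$$r(q_m)\ge V-C(\alpha+\Delta_m(q_m)),\qquad a(q_m)\le x+C(\alpha+\Delta_m(q_m)).$$
The calendar changes these rates by $O(\alpha)$. Summing over rounds, the testing phase earns at least $n(\tau V-C\delta)$ and leaves $x'\ge(1-\tau)x-C\delta$.

**Step 2. The pricing phase.** Consider the plan
$$u_t'=(1-\tau)u_t^*+\int_0^\tau u_{t'}^*\,dt',\qquad \tau<t\le1 .$$
It has $\int_\tau^1u_t'\,dt=(1-\tau)q^*$. It differs from $(1-\tau)u^*$ only in the timing of a mass at most $\tau$. Therefore
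$$\mathrm{Rev}_\lambda(u')\ge(1-\tau)V-C\alpha\tau,\qquad \mathrm{Con}_\lambda(u')\le(1-\tau)x+C\alpha\tau .$$
By (2), replacing $\lambda$ by $\lambda_N^\pm$ changes these quantities by $O(\varepsilon)$. After thinning, the program in Step 3 of the algorithm has value at least $(1-\tau)V-C\delta$.

Its solution earns at least that much under $\lambda$, and consumes at most $x'-\sigma_n$. By Comment 2 there is no stock-out, and total revenue is at least $n(V-C\delta)$. This proves (1).

**Step 3. Tuning.** Make each price its own cell, with $\phi=1$ and $\omega=0$. For the stated $N$,
$$\alpha\tau+\sqrt{k/N}\le C\big[\sqrt{k/n}+(\alpha k/n)^{1/3}\big].$$
Lemma 1 completes the proof. ∎

### Proof of Theorem 2

In this proof, subscripts on $p$ denote coordinates. Put $K=k-3$ and
$$\eta=\epsilon\max\big\{\sqrt{K/n},\,(\beta K/n)^{1/3}\big\}.$$
We choose a large constant $Q$, then a large constant $\Gamma$, and then a small constant $\epsilon$ such that $\Gamma\eta\le1$.

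**Step 1. The instances.** Work in the box where $p_2\in[1,Q^3]$ and all other coordinates lie in $[1,2]$. There are two early options $\mathsf E^\pm$ and two late options $\mathsf L^\pm$.

Each option $o$ has a smooth cutoff $\chi_o(p_2)\in[0,1]$. The cutoff of $\mathsf L^+$ equals $1$ on $[1,2]$ and vanishes beyond $3$. The cutoffs of $\mathsf E^+,\mathsf E^-,\mathsf L^-$ equal $1$ at $Q,Q^2,Q^3$ respectively, and vanish at distance $1$ or more from these points. For each of these three options fix an *anchor* price at which its cutoff is $1$.

The menu consists of the three anchors and $K$ *test prices* in $[1,2]^d$. Let $\varphi_i$ be the indicator of the $i$th test price.

On the support of an option $o$ in group $G\in\{\mathsf E,\mathsf L\}$, put
$$\lambda_1(p)=\chi_o\,h_G(p),\qquad \lambda_2(p)=\chi_o\,\frac{R_G-p_1h_G(p)+\text{bonus}}{p_2}.$$
All other demand is zero. In $\lambda^0$, the bonus is $\eta$ on $\mathsf E^+$ and zero elsewhere. In $\lambda^i$, for $1\le i\le K$, there is also a bonus $\Gamma\eta\varphi_i(p)$ on $\mathsf L^+$.

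If $\beta\le\sqrt{K/n}$, use Case 0 below, with $S=[0,t_0]$. Otherwise $\beta\ge\eta$. Then let $f,\rho$ be as in Definition 1, put $S=\{f<\rho\}$, and use the case that matches $f$, relabeling products if needed.

| Case | $(h_{\mathsf E},R_{\mathsf E})$ | $(h_{\mathsf L},R_{\mathsf L})$ | $x_1$ |
|---|---|---|---|
| 0 | $(0,1)$ | $(0,1)$ | arbitrary |
| 1: $f=b_2/b_1$ | $(\rho/p_1,\,1+\rho)$ | $(0,2)$ | $e^{\bar\alpha}$ |
| 2: $f=-w$ | $(1,3)$ | $(0,1)$ | $\operatorname{meas}(S)$ |
| 3: $f=w$ | $(0,1)$ | $(1,3)$ | $\operatorname{meas}(S^c)$ |

Take $x_2=3/Q$, and $x_j=1$ for $j>2$. Since $x_1$ is arbitrary in Case 0, the network need not depend on $n$. In Cases 0 and 1 every plan respects resource 1.

In all cases $[0,t_0]\subset S$ and $\operatorname{meas}(S^c)\ge t_0$. The numerator in $\lambda_2$ lies in $[1,3]$. All instances belong to $\mathcal L$ when $M\ge3+e^{\bar\alpha}$ and $m_0\le1$.

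Fix a blind policy. Let $D_i$ and $\mathbb E_i$ be its deficit and expectation under $\lambda^i$. Let $T_i$ be the time in $[0,t_0]$ during which $\varphi_i(p(t))>0$, and put
$$X=\int_0^{t_0}\chi_{\mathsf E^+}(p_2(t))\,dt\in[0,t_0].$$

**Step 2. Under $\lambda^0$ the seller must spend, and testing is costly.** Define the *profit* of a price as its weighted revenue rate, less $\mu_1$ times its rate of use of resource 1. Take $\mu_1=0$ in Cases 0 and 1, and $\mu_1=|\rho|\,|R_{\mathsf E}+\eta-R_{\mathsf L}|$ in Cases 2 and 3.

The profit of a price in option $o$ is $\chi_o$ times a quantity that depends only on $o$ and $t$. The quantity for $\mathsf E^+$ exceeds that for $\mathsf E^-$ by $wb_2\eta$. In the four cases, it exceeds that for $\mathsf L^\pm$ by
$$wb_2\eta,\qquad wb_1(\rho-f)+wb_2\eta,\qquad(2+\eta)(\rho-f),\qquad(2-\eta)(\rho-f).$$
The best profit is always at least $c$.

Consider the plan that posts the better of the anchors of $\mathsf E^+$ and $\mathsf L^-$, breaking ties in favor of $\mathsf L^-$. It is feasible, and in Cases 2 and 3 it exhausts resource 1. It is therefore optimal, and $D_0$ is at least the expected integrated shortfall from the best profit.

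On $[0,t_0]$ this shortfall is at least $c\eta(1-\chi_{\mathsf E^+})$. In Cases 1–3 it is at least $c\beta$ at every price in $[1,2]^d$. Hence
$$D_0\ge c\eta\,(t_0-\mathbb E_0X), \tag{3}$$
$$D_0\ge c\beta\sum_i\mathbb E_0T_i\qquad\text{in Cases 1–3}. \tag{4}$$

**Step 3. Under $\lambda^i$ the seller must save.** Let $V_*$ be the revenue, without bonuses, of posting an early anchor on $S$ and the late anchor on $S^c$. By Step 2 with $\eta=0$, no plan that respects resource 1 earns more than $V_*$ without bonuses.

Option $\mathsf L^+$ uses resource 2 at rate at least $\chi_{\mathsf L^+}e^{-\bar\alpha}/3$. So $\chi_{\mathsf L^+}$ integrates to at most $9e^{\bar\alpha}/Q$ under any feasible plan, and
$$V(\lambda^i)\le V_*+\eta+9e^{\bar\alpha}\Gamma\eta/Q .$$

Let $u^\sharp$ post the anchor of $\mathsf E^-$ on $S$, and a price with $\varphi_i=1$ on $S^c$. It respects resource 1 and uses at most $3$ units of resource 2. It earns at least $V_*+2c_1\Gamma\eta$, where $c_1=e^{-2\bar\alpha}t_0/2$. For large $Q$, therefore,
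$$\mathrm{Rev}_{\lambda^i}(u^\sharp)\ge V(\lambda^i)+(c_1\Gamma-1)\eta. \tag{5}$$

Let $u$ be the plan induced by the policy under $\lambda^i$, and put $\bar X=\mathbb E_iX$. Modify $u$ on $[0,t_0]$: replace each price in $\mathsf E^+$ by the anchor of $\mathsf E^-$ with probability $\chi_{\mathsf E^+}$, and by $p_\infty$ otherwise. Call the result $\tilde u$.

The plan $\tilde u$ respects resource 1 and loses at most $\eta\bar X$ in revenue. It saves at least $c_2\bar X$ of resource 2, where
$$c_2=\frac{e^{-\bar\alpha}}{Q+1}-\frac3{Q^2}>0$$
for large $Q$. With $\theta=c_2\bar X/3$, the plan $(1-\theta)\tilde u+\theta u^\sharp$ is feasible. It earns at most $V(\lambda^i)$, so (5) gives
$$D_i+\eta\bar X\ge\theta(c_1\Gamma-1)\eta .$$
Choose $\Gamma$ so that $c_2(c_1\Gamma-1)\ge6$. Then
$$D_i\ge\eta\,\mathbb E_iX. \tag{6}$$

**Step 4. The seller cannot tell which applies.** Suppose that $D_0,\dots,D_K\le c_3\eta$, where $c_3$ is a small constant independent of $\epsilon$. By (3) and (6), $\mathbb E_0X\ge3t_0/4$ and $\mathbb E_iX\le t_0/4$. The histories up to $t_0$ are thus at total variation distance at least $1/2$. By Pinsker's inequality their divergence is at least $1/2$.

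On $[1,2]^d$ we have $\lambda_2^i\ge1/2$. Comment 3 therefore bounds the divergence by $2n\Gamma^2\eta^2\,\mathbb E_0T_i$. Summing over $i$,
$$\sum_i\mathbb E_0T_i\ge\frac K{4\Gamma^2n\eta^2}. \tag{7}$$

In Case 0 the left side is at most $1$, while $n\eta^2=\epsilon^2K$. In Cases 1–3 it is at most $C\eta/\beta$ by (4), while $n\eta^3=\epsilon^3\beta K$. Either way, (7) fails for small $\epsilon$. Hence $\max_iD_i>c_3\eta$, and Lemma 1 completes the proof. ∎

### Proof of Theorem 3

The genericity statement follows from Lemma 3 and Fubini's theorem. Constants in this proof may depend on the instance.

Let $nZ\ge0$ be the inventory left at time $1$. The definition of the gaps gives
$$D=\mathbb E\int_0^1g_{p(t)}(t)\,dt+\mu\cdot\mathbb EZ. \tag{8}$$
Gaps are Lipschitz in $t$. The gap of a used action vanishes exactly on the closure of its interval in the optimal plan.

Let $\mathcal B$ be the set of binding constraints. Let $z$ be the last price used other than $p_\infty$, and let $y$ be the one before it, if any. At least $\kappa$ prices are used, as shown in the proof of Lemma 3.

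**Part (a), Step 1. What a small deficit implies.** Fix a nondegenerate demand function with $\kappa\ge3$, and a time $\bar t$ interior to the interval of $y$. By Lemma 3 there is a neighborhood $U$ on which the following gaps are all at least $c$:

- the gap of $z$ before $\bar t$;
- after $\bar t$, the gap of every action other than $y$, $z$ and, if time does not bind, $p_\infty$;
- on a fixed subinterval of the interval of $z$, the gap of every action other than $z$.

The multipliers of binding resources are also at least $c$ on $U$.

Let $T_i$ be the time spent at price $i$ after $\bar t$. By (8), each of the following has expectation at most $CD$:

- the time spent at $z$ before $\bar t$;
- $T_i$, for each $i\ge1$ other than $y$ and $z$;
- the unused part of each binding capacity, where unused time means time spent at $p_\infty$.

Moreover, $\mathbb P(T_z<c_4)\le CD$ for some constant $c_4>0$.

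Let $Y\in\mathbb R^{\mathcal B}$ list the binding capacities that remain at $\bar t$, with inventories divided by $n$. Each equals its later use plus its unused part. Compensated sales divided by $n$ have standard deviation $O(n^{-1/2})$. Restricting vectors to $\mathcal B$, we obtain
$$\mathbb E\|Y-T_y\tilde a_y-T_z\tilde a_z\|\le C(D+n^{-1/2}). \tag{9}$$

**Step 2. Two nearby instances.** Since $|\mathcal B|\ge3$, there is a unit vector $\zeta(\lambda)\in\mathbb R^{\mathcal B}$ orthogonal to $\tilde a_y$ and $\tilde a_z$. These two vectors are independent by Definition 2(iii), so $\zeta$ can be chosen continuously on a small $U$. It has a nonzero resource coordinate $j$, since otherwise $\zeta\cdot\tilde a_y\ne0$. Shrink $U$ so that $|\zeta_j|\ge c_5>0$ throughout.

As $A$ has full row rank, there is $v\in\mathbb R^d$ for which $Av$ is the $j$th unit vector. Put $\delta=n^{-1/3}$. Obtain $\lambda'$ from $\lambda$ by adding $\delta v$ to $\lambda(p_z)$.

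Suppose that $\lambda,\lambda'\in U$ and that both deficits are at most $\epsilon\delta$. With $\zeta=\zeta(\lambda)$, inequality (9) gives, for large $n$,
$$\mathbb E_\lambda|\zeta\cdot Y|\le C\epsilon\delta,\qquad \mathbb E_{\lambda'}|\zeta\cdot Y-\delta\zeta_jT_z|\le C\epsilon\delta .$$
The event $\{|\zeta\cdot Y|\le c_4c_5\delta/2\}$ is determined by time $\bar t$. By Markov's inequality, its probability is at least $1-C\epsilon$ under $\lambda$ and at most $C\epsilon$ under $\lambda'$.

On the other hand, the divergence up to $\bar t$ is at most $Cn\delta^2\cdot\epsilon\delta=C\epsilon$. For a small constant $\epsilon$ this contradicts Pinsker's inequality.

**Step 3. Almost every instance.** Let $F_{n_0}$ be the set of $\lambda\in U$ whose deficit is at most $\epsilon n^{-1/3}$ for all $n\ge n_0$. It is measurable, because $V$ is continuous on $U$ and $J_n^\pi$ is continuous by Comment 3.

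By Step 2, $F_{n_0}$ is disjoint from its translates by a sequence of vectors tending to zero. Translation is continuous in $L^1$, so $F_{n_0}$ has measure zero. Hence, for almost every $\lambda\in U$, the deficit exceeds $\epsilon n^{-1/3}$ infinitely often.

Countably many such neighborhoods cover the set in question. Since $\sigma_n=o(n^{-1/3})$, Lemma 1 proves (a).

**Part (b), Step 1. The policy.** Estimates always use all sales observed so far at the given price. Put
$$d_h=2^hn^{-1/2},\qquad \nu_h=\frac{\log^2n}{\sqrt{nd_h}},\qquad h=0,1,\dots$$

1. Post each price for time $d_0$. Solve the estimated fluid problem to get an ordered list of prices, durations $\hat t_i$, and a binding set of size $\hat\kappa$. If that problem is degenerate or $\hat\kappa\ge3$, apply Algorithm 1 to the rest of the season. Otherwise continue.
2. Post all but the last $\hat\kappa$ prices of the list, in order, for their estimated durations. Here $p_\infty$ is not counted in the list.
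3. If $\hat\kappa=2$, let $y,z$ be the last two prices. Record the vector $Y$ of the two binding capacities that now remain. For $h=0,1,\dots$, do the following.
   - Post $z$ until its cumulative time reaches $d_h$.
   - Estimate the $2\times2$ matrix $G=[\tilde a_y,\tilde a_z]$, restricted to the binding rows, by $\hat G$.
   - Post $y$ until the time spent on it within item 3 reaches $(\hat G^{-1}Y)_y-\nu_h$.
   - Leave the loop if $d_h\ge\hat t_z/4$.
4. Post the last price $z$ until a stock-out or the end of the season.

**Step 2. Estimation.** Generate sales by an independent Poisson process for each price and product, run on the cumulative time spent at that price. Apply Bernstein's inequality at multiples of $1/n$, and use monotonicity between them. With probability $1-O(1/n)$, every estimate based on cumulative time $t\in[d_0,1]$ has error at most $\log n/\sqrt{nt}$. Work on this event.

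By Lemma 3, item 1 finds the correct list and binding set for large $n$. Its durations have error $O(\nu_0/\log n)$. It uses $O(\sigma_n)$ of each capacity, and so reduces the fluid value by $O(\sigma_n)$. If $\kappa\ge3$, rescale the remaining season to length one and apply Theorem 1.

Suppose now that $\kappa\le2$. We have $\kappa\ge1$, because time binds whenever $\mu=0$.

If $\kappa=2$, put $(t_y,t_z)=G^{-1}Y$. This pair is within $O(\nu_0/\log n)$ of the optimal durations. After stage $0$, price $y$ has been posted for a time bounded away from zero. At every stage $h$, therefore, the error in $\hat G^{-1}Y$ is $O(\nu_h/\log n)$. So the time spent on $y$ in item 3 is $t_y-\nu_h(1+o(1))$ after stage $h$. At the last stage, $\nu_h=O(\sigma_n\log n)$.

**Step 3. Unused capacity.** Before item 4, price $z$ has received at most half of its optimal duration, up to $o(1)$. It uses every resource at a positive rate, so no capacity has run out. When item 4 ends, all durations are within $O(\nu_0)$ of optimal. It is therefore a binding capacity that ends item 4, with $O(1/n)$ left.

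If $\kappa=2$, the unused binding capacities equal
$$G\,(t_y-T_y,\ t_z-T_z)^\top+O(\sigma_n),$$
where $T_y,T_z$ are the times spent in items 3 and 4. We know that $t_y-T_y=O(\sigma_n\log n)$, that one coordinate of this vector is $O(1/n)$, and that the entries of $G$ are nonzero. Hence both coordinates are $O(\sigma_n\log n)$.

For either value of $\kappa$, unused binding capacity, including unused time, contributes $O(\sigma_n\log n)$ to (8).

**Step 4. Gaps.** Item 1 costs $O(n^{-1/2})$. Set aside the unused time just counted, and the returns to $y$ in stages $h\ge1$. Every other action is posted within $O(\nu_0)$ of its optimal interval, at a total cost $O(\nu_0^2)$.

The return to $y$ in stage $h$ lasts $O(\nu_h)$. It occurs within $O(\nu_0+d_h)$ of the interval of $y$. These returns cost at most
$$C\sum_h\nu_h(\nu_0+d_h)=O(\nu_0^2+\sigma_n\log n).$$
Since $\nu_0^2=n^{-1/2}\log^4n$, identity (8) and Lemma 1 prove (b). ∎

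## B Proofs for Section 4

### Proof of Theorem 4

**Part (a).** Demand is Lipschitz, so rounding prices to the grid changes revenue and consumption by $O(1/n)$. By Comment 1, the fluid value falls by $O(1/n)$.

Let $\phi(p)$ be the vector of monomials of degree less than $s$ in the displacement of $p$ from the center of its cell. Divide it by a constant so that $\|\phi\|_2\le1$. By Taylor's theorem, Lemma 2 applies with $\omega=Ck^{-s/d}$. By (1),
$$D\le C\log^2n\,\big[\sqrt{k/n}+(\alpha k/n)^{1/3}+k^{-s/d}\big].$$

Write $\psi=\psi_n(\alpha)$. We have $k\asymp\psi^{-d/s}$, together with
$$\psi^{2+d/s}\ge1/n,\qquad \psi^{3+d/s}\ge\alpha/n, \tag{10}$$
and one of these is an equality. Each term in the bracket is therefore $O(\psi)$. Lemma 1 gives (a).

**Part (b).** Use the construction in the proof of Theorem 2, with the whole box as the price set. Put $J=\lceil\psi_n(\beta)^{-1/s}\rceil$, and divide $[1,2]^d$ into $K=J^d$ cubes. Let $\varphi_i$ be a fixed smooth bump with values in $[0,1]$ and maximum $1$, rescaled to have support inside cube $i$.

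By (10) with $\beta$ in place of $\alpha$, we have $\eta\asymp\epsilon\psi_n(\beta)$. So $\Gamma\eta J^s\le C$, and all instances lie in $\mathcal L_s$ for a large constant $M$.

Steps 2–4 of that proof allow every price in the box. They use only that the $\varphi_i$ have disjoint supports in $[1,2]^d$, take values in $[0,1]$, and attain $1$. Hence $\max_iD_i\ge c\psi_n(\beta)$. Since $\sigma_n=o(\psi_n(0))$, Lemma 1 gives (b). ∎

### Proof of Corollary 1

Suppose first that the $b_j$ are proportional. The change of clock $t\mapsto\int_0^tb_1/\int_0^1b_1$ replaces each $b_j$ by $1$ and multiplies each $\lambda_j$ by a known positive constant. This changes the class parameters only by constant factors. If $w$ is constant as well, we may take $\alpha=0$, and (a) follows from Theorems 1 and 4.

Now let the calendar not be flat. Either some ratio $b_j/b_i$ is nonconstant, or we may assume that all $b_j\equiv1$ and $w$ is nonconstant. In the first case, that ratio or its reciprocal somewhere exceeds its value at $0$. In the second case, $w$ or $-w$ does. By continuity the calendar has contrast $\beta>0$ for some $t_0>0$. Theorems 1, 2 and 4 give (b). ∎

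## C Proofs of Auxiliary Results

### Proof of Lemma 1

The compensation formula gives $J_n^\pi=n\,\mathrm{Rev}_\lambda(u)$ and $n\,\mathrm{Con}_\lambda(u)=\mathbb E\,AN(1)\le nx$. Hence $J_n^*\le nV\le Cn$. Thinning a price of nearly maximal revenue rate shows that $V\ge c$.

A seller who knows $\lambda$ can take a plan within $1/n$ of optimal. In the continuum case she first rounds it to a grid of mesh $1/n$. She thins it to consume at most $x-\sigma_n$ and executes it. By Comments 1 and 2, $J_n^*\ge n(V-C\sigma_n)$. Both inequalities follow. ∎

### Proof of Lemma 2

Fix a cell and a product $j$. Suppose a price $p$ in the cell is posted for one round. Divide the sales of $j$ by the average of $b_j$ over that round, and truncate the result at $\log n$. For large $n$, the Poisson tail bound shows that this observation has conditional mean within $1/n$ of $\lambda_j(p)$. Its centered version $\xi$ is conditionally $(\log n)$-sub-Gaussian.

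Let $N_c$ be the number of rounds spent in the cell so far, and put $W=I+\sum\phi\phi^\top$, summed over those rounds. We use two results of Abbasi-Yadkori et al. (2011, Theorem 1 and Lemma 11). They concern predictable features with $\|\phi\|_2\le1$ and conditionally $R$-sub-Gaussian noise.

- With probability $1-\delta$, at all times, $\|\sum\phi\xi\|_{W^{-1}}^2\le2R^2\log(\sqrt{\det W}/\delta)$.
- The sum of $\|\phi\|_{W^{-1}}^2$ over rounds, with $W$ taken just before each round, is at most twice the final value of $\log\det W$.

Here $\log\det W\le C\log n$. Take $\delta=n^{-2}$ and a union bound over cells and products.

For any vector $e$ of biases, $\|\sum\phi e\|_{W^{-1}}\le\|e\|_2$. So the ridge regression prediction at any price $p$ in the cell has error at most
$$\omega+\|\phi(p)\|_{W^{-1}}\big(C\log^{3/2}n+\omega\sqrt{N_c}\big).$$
Start from $[0,M]$ and intersect these confidence intervals successively. If an intersection would be empty, keep the previous interval.

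Let $N_c$ now denote the final counts. By Cauchy–Schwarz, the widths at the posted prices sum to at most
$$CN\omega+C\sum_c\sqrt{N_c\log n}\,\big(\log^{3/2}n+\omega\sqrt{N_c}\big)\le C\log^2n\,\big(\sqrt{kN}+\omega N\big).$$
The conditional mean of the width in round $m$ is $\Delta_m(q_m)$. By Azuma's inequality, passing to these means adds at most $C\sqrt{N\log n}$, with probability $1-O(1/n)$. ∎

### Proof of Lemma 3

**Uniqueness of $\mu$.** Assume that the $r_i$ are distinct and that Definition 2(iii) holds. Let $\mathcal I$ be the set of binding resources.

On the binding rows, $\tilde x$ is a combination of the columns $\tilde a_i$ of the used prices. By (iii), at least $\kappa$ prices are therefore used, and their columns span $\mathbb R^{\mathcal B}$. It follows that the differences $a_i-a_{i'}$ between consecutive used actions span $\mathbb R^{\mathcal I}$. When time does not bind, the final switch to $p_\infty$ is included.

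At a switch from $i$ to $i'$ at time $t$,
$$\mu\cdot(a_i-a_{i'})=w(t)(r_i-r_{i'}). \tag{11}$$
Also $\mu$ vanishes outside $\mathcal I$. So the optimal plan determines $\mu$.

**Stability.** Assume (i) and (ii) as well. After a small change in $\mu$ and the data, the same actions attain $H$ in the same order. By (11), the switching times are smooth. The Jacobian of consumption with respect to $\mu$, restricted to $\mathcal I$, is
$$-\sum_{\text{switches}}\frac{(a_i-a_{i'})(a_i-a_{i'})^\top}{|w'(t)|\,(r_i-r_{i'})}.$$
It is negative definite because the differences span.

The implicit function theorem gives smooth multipliers, supported on $\mathcal I$, that keep those resources exactly exhausted. They remain positive, and the other resources remain slack. They are therefore optimal, and all conditions of Definition 2 persist.

**Genericity.** Since $A$ has full row rank, the $a_i$ and $x$ range over open sets. Distinctness of the $r_i$ and condition (iii) thus fail only on the zero set of a nonzero polynomial. Outside that set there are three ways to be degenerate.

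1. *A binding resource $j$ has $\mu_j=0$.* The optimal plan is then also the unique optimal plan without constraint $j$. So $x_j$ is determined by the other data.

2. *An unused price $p_i$ has zero gap at some time.* The plan and $\mu$ are then those of the problem without $p_i$. The maximum of $w(t)r_i-\mu\cdot a_i-H(t)$ is zero and is strictly increasing in $r_i$. So $r_i=p_i\cdot\lambda(p_i)$ is determined by the demand vectors and the remaining data. This confines $p_i$ to a hyperplane.

3. *The shut-off price is unused but has zero gap at some time.* Then $H(1)=0$. The plan, extended by shutting off, is the unique optimal plan on $[0,\infty)$. In the clock $\alpha t$, that problem depends on $(\alpha,x)$ only through $\alpha x$, and its selling time equals $\alpha$. So $\alpha$ is determined by $\alpha x$ and the remaining data.

By Fubini's theorem, each case describes a null set. ∎
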